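\documentclass[preprint,5p,twocolumn]{elsarticle}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{mathrsfs}
\usepackage{hyperref}
\hypersetup{hidelinks}
\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\support}[2]{\operatorname{h}(#1,#2)}

\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{Finite Determination without Stability: The Maximal Robust Positively Invariant Set for Linear Difference Inclusions with Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang and Axehill proved that the maximal robust positively invariant set of a linear difference inclusion is finitely determined if the dynamics are uniformly exponentially stable, some iterate is bounded, and some invariant set satisfies the constraints with a margin. For closed convex constraints, this article replaces these hypotheses by three weaker conditions, which allow unstable dynamics when the maximal set is unbounded. The resulting bound on the determination index is attained for every value of its three parameters. For polyhedral constraints, finite or polytopic matrix families, and bounded disturbances, necessary and sufficient conditions are obtained at all but at most two constraint levels, provided that some relaxation of the constraints is feasible for a slightly enlarged disturbance set. The levels at which the maximal set is nonempty and finitely determined form an interval, possibly empty. Its lower end is fixed by the propagated constraints whose normals tend to zero, and its upper end by those whose normals diverge.
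\end{abstract}

\begin{keyword}
Set invariance \sep finite determination \sep linear difference inclusions \sep unstable dynamics
\end{keyword}
\end{frontmatter}

\section{Introduction}

\subsection{Background and Related Work}
The maximal robust positively invariant set is computed by propagating the state constraints backward in time. The computation is exact when the new constraints become redundant after finitely many steps, a property called finite determination.

Gilbert and Tan \cite{GT} proved finite determination for asymptotically stable time-invariant systems, and handled certain Lyapunov stable systems by tightening the constraints. Their theorem has been extended to additive disturbances \cite{KG}, polytopic uncertainty \cite{PRSD}, both kinds of uncertainty together \cite{DB}, constrained switching \cite{ASJ}, and nonconvex constraints \cite{WJO}. Bounds on the number of iterations for stable time-invariant systems are given in \cite{OK}. The disturbance level at which the maximal set becomes empty is studied in \cite{SSC}.

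The closest work is that of Wang and Axehill \cite{WA}, who treat general linear difference inclusions. Under uniform exponential stability, their Theorem~4 characterizes nonemptiness. Their Theorem~5 assumes in addition a containment margin and a bounded iterate, and gives finite determination with an explicit bound. Ahmadi and G\"unl\"uk \cite{AG} show by examples that instability, unbounded constraints, and a zero margin can each prevent finite determination. None of these hypotheses can therefore simply be deleted.

The examples do not tell which unstable problems are finitely determined. This question arises whenever the constraints are one-sided, as for a population or an inventory that must stay above a floor but may grow without limit.

\subsection{Scope and Main Contributions}
The first contribution is Theorem~\ref{thm:main}, a finite-determination theorem for closed convex constraints that assumes neither stability nor boundedness. Its three conditions follow, for such constraints, from the hypotheses of \cite[Theorem~5]{WA}. Its bound is the exact worst-case determination index under these conditions, taken over all dimensions and norms.

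The second contribution is Theorem~\ref{thm:nonempty}, a formula for the constraint level at which the maximal set becomes nonempty. Apart from that level itself, it extends the polyhedral case of \cite[Theorem~4]{WA} to unstable dynamics.

The third contribution is Theorem~\ref{thm:window}, which gives necessary and sufficient conditions for a nonempty, finitely determined maximal set at all but at most two constraint levels. It identifies an obstruction that stable systems do not have: relaxing the constraints beyond a second threshold destroys finite determination. No genericity of the matrices or of the constraint normals is required.

The last two theorems concern polyhedral constraints, finite or polytopic matrix families, and bounded disturbances. They assume that some relaxation of the constraints is feasible for a slightly enlarged disturbance set. This holds for all stable families, and for all feasible problems whose disturbance set is a neighborhood of the origin. It excludes marginal cases such as an undisturbed rotation. Unlike \cite{WA}, the article does not treat nonconvex constraints, for which Theorem~\ref{thm:main} is false.

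Several ideas are borrowed. Geometric rates are derived from strictly invariant sets in the theory of contractive sets \cite{Bl} and, for compact controlled invariant sets, in \cite{LO}. Finite generation of the cone spanned by an orbit is central to positive realization \cite{ADFB} and to the construction of invariant cones \cite{MP}. Limits of normalized inequalities are a standard tool in semi-infinite programming \cite{GL}. The averaging in the proof of Theorem~\ref{thm:nonempty} is that of the Markov--Kakutani theorem.

\subsection{Organization}
Section~\ref{sec:pre} fixes the setting. Sections~\ref{sec:convex} and~\ref{sec:poly} treat convex and polyhedral constraints, respectively. Section~\ref{sec:examples} works out two unstable examples, and Section~\ref{sec:conclusion} concludes. The longer proofs are collected in the Appendix.

\section{Preliminaries and Linear Difference Inclusions}
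\label{sec:pre}

\subsection{Notation and Preliminaries}
Fix a norm $\|\cdot\|$ on $\R^n$, with closed unit ball $\B$ and dual norm $\|\cdot\|_*$. Sums of sets are Minkowski sums, $\one$ is a vector of ones, $\N=\{0,1,\ldots\}$, and $\sup\emptyset=-\infty$. The support function is $\support{\mc Z}{y}:=\sup_{z\in\mc Z}y^\top z$. Two nonempty sets are \emph{at finite distance} if, for some $r$, each lies in the sum of the other and $r\B$.

Three classical facts about polyhedra are used.
\begin{enumerate}
\item[(P1)] A nonempty polyhedron $\{x:Gx\le d\}$ is the sum of a polytope and its recession cone $\{z:Gz\le0\}$. Polars of polyhedral cones and linear images of polyhedra are polyhedral \cite[Section~19]{Ro}.
\item[(P2)] For every matrix $G$ there is a constant $L$ such that
\[
\{x:Gx\le d+t\one\}\subseteq\{x:Gx\le d\}+Lt\B
\]
whenever $t\ge0$ and $Gx\le d$ is solvable \cite{Ho}.
\item[(P3)] A convex function that is finite on a polyhedron is upper semicontinuous relative to that polyhedron \cite[Theorems~10.2 and~20.5]{Ro}.
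\end{enumerate}

\subsection{Linear Difference Inclusion}
Let $\mathscr A\subseteq\R^{n\times n}$ and $\mc W\subseteq\R^n$ be nonempty, and consider
\begin{equation}
x^+\in\mc F(x):=\{Ax+w:A\in\mathscr A,\ w\in\mc W\}
\end{equation}
under the constraint $x\in\mc X$. A set $\mc S$ is called \emph{invariant} if $\mc F(\mc S)\subseteq\mc S$. The iterate $\mc X_k$ consists of the states from which all trajectories lie in $\mc X$ at times $0,\ldots,k$. The maximal robust positively invariant set is
\[
\mc M:=\bigcap_{k\in\N}\mc X_k .
\]
It is the largest invariant subset of $\mc X$, and $\mc X_k=\mc M$ holds exactly when $\mc X_k=\mc X_{k+1}$. If $\mc X$ is closed and convex, so are $\mc X_k$ and $\mc M$ \cite[Section~3]{WA}. The set $\mc M$ is \emph{finitely determined} if it equals some $\mc X_k$. The least such $k$ is the \emph{determination index} $k^\star$.

The family $\mathscr A$ is \emph{uniformly exponentially stable}, or briefly stable, if there are $c_0\ge1$ and $\rho\in(0,1)$ such that every product of $k$ matrices from $\mathscr A$ has norm at most $c_0\rho^k$.

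For comparison, we recall \cite[Theorem~5]{WA}. It assumes stability, a nonempty closed invariant set $\mc S$ with $\mc S+\varepsilon\B\subseteq\mc X$ for some $\varepsilon>0$, and a bounded iterate $\mc X_{\bar k}$. If $\beta>0$ and $\mc X_{\bar k}\subseteq\mc S+\beta\B$, it gives
\begin{equation}
\label{eq:WA}
k^\star\le\max\left\{\bar k,\ \left\lceil\frac{\ln(c_0\beta/\varepsilon)}{\ln(1/\rho)}\right\rceil-1\right\}.
\end{equation}

\section{Finite Determination under Convex Constraints}
\label{sec:convex}

\subsection{Conditions and Determination Bound}
In the following conditions, $\varepsilon,\gamma,\eta>0$ and $a,c,\kappa\ge1$.
\begin{enumerate}
\item[(A1)] There is a nonempty invariant set $\mc S$ with
\[
\mc S+\varepsilon\B\subseteq\mc X,\qquad \mc M\subseteq\mc S+a\varepsilon\B .
\]
\item[(A2)] Every trajectory that starts in $\mc M+\gamma\B$ stays in $\mc X+c\gamma\B$.
\item[(A3)] There is a set $\mc T$ with $\mc F(\mc T)+\eta\B\subseteq\mc T$ and
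\[
\mc T\subseteq\mc M+\kappa\eta\B,\qquad \mc M\subseteq\mc T+\kappa\eta\B .
\]
\end{enumerate}
Condition (A2) only bounds the constraint violation, so trajectories may diverge from one another. The set $\mc T$ need not satisfy the constraints. The conditions can be verified without knowing $\mc M$, because $\mc S\subseteq\mc M\subseteq\mc X_k$ for every $k$.

The first step shows that a long iteration produces a long chain of propagated constraints that almost touch $\mc M$. Conditions (A1) and (A2) bound their normals from below and from above.

\begin{proposition}
\label{prop:chain}
Let $\mc X$ be closed and convex, let (A1) and (A2) hold, and suppose that $\mc X_{k-1}\ne\mc M$ for some $k\ge1$. For every $\zeta>0$ there are a vector $y$ with $\|y\|_*=1$ and $\support{\mc X}{y}<\infty$, and pairs $(A_j,w_j)\in\mathscr A\times\mc W$, $0\le j<k$, with the following property. Put
\begin{gather*}
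f_0(x):=x,\qquad f_{j+1}(x):=f_j(A_jx+w_j),\\
\nu_j:=\|(A_0\cdots A_{j-1})^\top y\|_*,\\
v_j(\mc Z):=\support{f_j(\mc Z)}{y}-\support{\mc X}{y}.
\end{gather*}
Then, for $j=0,\ldots,k$,
\begin{equation}
\label{eq:chain}
-\zeta\le v_j(\mc M)\le0,\qquad
\frac{1-\zeta/\varepsilon}{a}\le\nu_j\le c+\frac{\zeta}{\gamma}.
\end{equation}
\end{proposition}

\begin{proof}
By (A1), $\mc M$ is nonempty. Take $x\in\mc X_{k-1}\setminus\mc M$, and let $z$ be the last point of $\mc M$ on a segment that runs from a point of $\mc M$ to $x$. Put $e:=(x-z)/\|x-z\|$ and
\[
t:=\min\{\gamma/2,\ \|x-z\|,\ \zeta/(2c)\}.
\]
Then $z+te\in\mc X_{k-1}\setminus\mc M$. Hence some composition $f$ of at least $k$ admissible steps satisfies $f(z+te)\notin\mc X$. By separation, there is $y$ with $\|y\|_*=1$ such that the affine function
\[
\psi(s):=y^\top f(z+se)-\support{\mc X}{y}
\]
is positive at $t$. Condition (A2) gives $\psi(\gamma)\le c\gamma$. Thus
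\[
0<\psi(t)\le(1-t/\gamma)\psi(0)+ct,
\]
and so $\psi(0)\ge-2ct\ge-\zeta$.

Let $f_j$ be the composition of the last $j$ steps of $f$. Invariance gives $f(z)\in f_j(\mc M)\subseteq\mc X$, which proves the bounds on $v_j(\mc M)$. For every nonempty $\mc Z$ and $r\ge0$,
\begin{equation}
\label{eq:add}
v_j(\mc Z+r\B)=v_j(\mc Z)+r\nu_j .
\end{equation}
Since $f_j(\mc S)\subseteq\mc S$, we have $v_j(\mc S)\le-\varepsilon$. Condition (A1) then yields $-\zeta\le v_j(\mc M)\le-\varepsilon+a\varepsilon\nu_j$. Condition (A2) yields $-\zeta+\gamma\nu_j\le v_j(\mc M+\gamma\B)\le c\gamma$. These are the bounds on $\nu_j$.
\end{proof}

Condition (A3) limits the length of such a chain. Define a decreasing sequence by $u_0:=\kappa$ and $u_{j+1}:=\varphi(u_j)$, where
\begin{equation}
\varphi(u):=u-\max\{|u|/\kappa,\ 1/a\},
\end{equation}
and let
\begin{equation}
N(a,c,\kappa):=\max\{j\in\N:u_j\ge-\kappa c\}.
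\end{equation}

\begin{theorem}
\label{thm:main}
Let $\mc X$ be closed and convex, and let (A1)--(A3) hold. Then $\mc M$ is nonempty and finitely determined, and
\begin{equation}
\label{eq:main}
k^\star\le N(a,c,\kappa)\le(\kappa+1)\bigl(2+\ln(a^2c)\bigr).
\end{equation}
Moreover, for all $a,c,\kappa\ge1$ there are a dimension, a norm, and a problem that satisfies (A1)--(A3) and has $k^\star=N(a,c,\kappa)$. In that problem, $\mathscr A$ is a single unstable matrix, $\mc W$ is a point, and $\mc X$ is a half-space.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Stable Families and Nonnegative Families}
The hypotheses of \cite[Theorem~5]{WA} imply (A1) with $a=\max\{1,\beta/\varepsilon\}$. The next result shows that they also imply (A2) and (A3). It shows further that the term $\bar k$ in \eqref{eq:WA} is not needed for convex constraints.

\begin{corollary}
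\label{cor:stable}
Let $\mc X$ be closed and convex, let $\mathscr A$ be stable, and let (A1) hold. Then (A2) and (A3) hold with $c=c_0$ and $\kappa=c_0/(1-\rho)$, and
\[
k^\star\le\frac{\ln(c_0a)}{\ln(1/\rho)} .
\]
\end{corollary}

\begin{proof}
Two trajectories that start within $\gamma$ of each other and use the same matrices and disturbances stay within $c_0\gamma$. This gives (A2).

Let $\B_\rho$ be the set of all $z$ with $\|\Psi z\|\le\rho^k$ for every $k\ge0$ and every product $\Psi$ of length $k$. This set is convex, $c_0^{-1}\B\subseteq\B_\rho\subseteq\B$, and $A\B_\rho\subseteq\rho\B_\rho$ for $A\in\mathscr A$. Hence (A3) holds with $\mc T=\mc M+\B_\rho$ and $\eta=(1-\rho)/c_0$.

If $k^\star\ge1$, Proposition~\ref{prop:chain} with $k=k^\star$ and $\zeta\to0$ gives $1/a\le c_0\rho^{k^\star}$.
\end{proof}

The following class has no nonempty bounded iterate and allows any growth rate.

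\begin{corollary}
Let $\mathscr A$ be a bounded family of nonnegative matrices, and let $w\ge\eta\one$ for all $w\in\mc W$, where $\eta>0$. Let $\mc X$ be closed and convex with $\mc X+\R^n_+=\mc X\subseteq\R^n_+$. If a nonempty invariant set $\mc S$ satisfies $\mc S+\varepsilon\B\subseteq\mc X$ for some $\varepsilon>0$, then $\mc M$ is finitely determined.
\end{corollary}

\begin{proof}
Use the maximum norm. The set $\mc S+\R^n_+$ is invariant and has the same margin as $\mc S$. This set, $\mc M$, and $\mc X$ all lie between $\R^n_+$ and a translate of $\R^n_+$. This gives (A1), and (A3) with $\mc T=\R^n_+$. Choose $\gamma>0$ with $\gamma A\one\le\eta\one$ for all $A\in\mathscr A$. Trajectories from $\mc M+\gamma\B$ then lie in $\R^n_+$ from time one onward, which gives (A2).
\end{proof}

\begin{remark}
None of the three conditions can be deleted from Theorem~\ref{thm:main}. For (A1), see the stable examples in \cite[Propositions~2.5 and~2.6]{AG}. For (A2), take $x^+=2x$ and $\mc X=[-1,\infty)$, so that $\mc X_k=[-2^{-k},\infty)$. For (A3), take an irrational rotation and a centered square \cite[Theorem~2.1]{AG}.

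Convexity is needed as well. Let $x^+=x+1$, let $J_1,J_2,\ldots$ be disjoint nonempty open subintervals of $(1/3,2/3)$, and put $\mc X=[0,\infty)\setminus\bigcup_j(j+J_j)$. Then (A1)--(A3) hold with $\mc S=\{1,2,\ldots\}$ and $\mc T=[0,\infty)$, but $J_j\subseteq\mc X_{j-1}\setminus\mc M$ for every $j$.
\end{remark}

\begin{remark}
If (A3) holds and $\mc M$ is nonempty and bounded, then $\mathscr A$ is stable. Indeed, the closed convex hull $\mc D$ of $\mc T+(-\mc T)$ is then bounded and satisfies $A\mc D+2\eta\B\subseteq\mc D$ for all $A\in\mathscr A$. The unstable problems covered by Theorem~\ref{thm:main} therefore have unbounded maximal sets.
\end{remark}

\section{Exact Conditions under Polyhedral Constraints}
\label{sec:poly}
Throughout this section, $\mathscr A$ is finite and $\mc W$ is bounded. Polytopic families are included, because they generate the same iterates as their vertices \cite[Section~4.2]{WA}. The constraints are
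\begin{equation}
\mc X(\tau):=\{x:Hx\le g+\tau\one\},\qquad \tau\in\R,
\end{equation}
where $H$ has nonzero rows $H_1^\top,\ldots,H_m^\top$. We call $\tau$ the \emph{constraint level}, and write $\mc X_k(\tau)$, $\mc M(\tau)$, and $k^\star(\tau)$ for the corresponding objects.

\subsection{Disturbance Tolerance and Limit Constraints}
Stability is replaced by the following feasibility condition.
\begin{enumerate}
\item[(D)] There are $\eta>0$, $\bar\tau\in\R$, and a nonempty set $\mc T$ with $\mc F(\mc T)+\eta\B\subseteq\mc T\subseteq\mc X(\bar\tau)$.
\end{enumerate}
It says that the maximal set for the disturbance set $\mc W+\eta\B$ is nonempty at some level, however large.

\begin{proposition}
\label{prop:D}
Condition (D) holds if $\mathscr A$ is stable. It also holds if $0\in\operatorname{int}\operatorname{conv}(\mc W)$ and some $\mc M(\tau)$ is nonempty. In general, for all $t\ge0$ with at most one exception, the problem with disturbance set $\mc W+t\B$ either satisfies (D) or has $\mc M(\tau)=\emptyset$ for every $\tau$.
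\end{proposition}

\begin{proof}
In the stable case, take $\mc T=r\B_\rho$ with $r$ large, where $\B_\rho$ is as in the proof of Corollary~\ref{cor:stable}.

In the second case, let $\eta\B\subseteq\operatorname{conv}(\mc W)$ and $\mc T=2\mc M(\tau)$. For $x\in\mc M(\tau)$, $w\in\mc W$, and $e\in\eta\B$, convexity of $\mc M(\tau)$ gives
\[
A(2x)+w+e=2\bigl(Ax+\tfrac12(w+e)\bigr)\in\mc T .
\]
Also $\mc T\subseteq\mc X(2\tau+\max_i g_i)$.

Finally, if some maximal set is nonempty for $\mc W+t'\B$, then it serves as $\mc T$ for every $t<t'$. The only possible exception is the supremum of such $t'$.
\end{proof}

The exceptional value can be $t=0$, as for an undisturbed rotation in a square.

Let $\mc C_0:=\{(H_i,g_i):1\le i\le m\}$, and define the propagated constraints by
\begin{equation}
\label{eq:prop}
\mc C_{k+1}:=\{(A^\top y,\,b-\support{\mc W}{y}):(y,b)\in\mc C_k,\ A\in\mathscr A\}.
\end{equation}
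Put $\mc C:=\bigcup_k\mc C_k$. The set $\mc X_k(\tau)$ is described by the inequalities $y^\top x-b\le\tau$ with $(y,b)\in\mc C_0\cup\dots\cup\mc C_k$, and
\begin{equation}
\label{eq:M}
\mc M(\tau)=\{x:y^\top x-b\le\tau\ \text{for all }(y,b)\in\mc C\}.
\end{equation}
If $\mc X_k(\tau)$ is nonempty, its recession cone is
\[
\mc K_k:=\{z:y^\top z\le0\ \text{for all }(y,b)\in\mc C_0\cup\dots\cup\mc C_k\}.
\]
These cones depend only on $\mathscr A$ and $H$, and so does the following condition.
\begin{enumerate}
\item[(C)] $\mc K_k=\mc K_{k+1}$ for some $k\in\N$.
\end{enumerate}

The constraints whose normals tend to zero define the \emph{lower threshold}
\begin{equation}
\label{eq:lower}
\tau_-:=\lim_{\theta\downarrow0}\ \sup\{-b:(y,b)\in\mc C,\ \|y\|_*\le\theta\}.
\end{equation}
Next, let $\Lambda\subseteq\R^n\times\R$ be the set of limits of sequences $(y_l,b_l)/\|y_l\|_*$ with $(y_l,b_l)\in\mc C$ and $\|y_l\|_*\to\infty$. Put
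\begin{equation}
\mc Q:=\{x:y^\top x\le b\ \text{for all }(y,b)\in\Lambda\}.
\end{equation}
This set depends on neither $g$ nor $\tau$. Dividing the inequalities in \eqref{eq:M} by $\|y\|_*$ shows that
\begin{equation}
\label{eq:MQ}
\mc M(\tau)\subseteq\mc Q\quad\text{for every }\tau .
\end{equation}
The \emph{upper threshold} is the level at which $\mc M(\tau)$ reaches the boundary of $\mc Q$:
\begin{equation}
\label{eq:upper}
\tau_+:=\sup\{\tau:\mc M(\tau)+\gamma\B\subseteq\mc Q\ \text{for some }\gamma>0\}.
\end{equation}
Both thresholds may be infinite.

\subsection{Nonemptiness and Finite Determination}
The first result shows that the feasibility threshold is fixed by the vanishing normals alone, even when other normals grow.

\begin{theorem}
\label{thm:nonempty}
Let $\mathscr A$ be finite, let $\mc W$ be bounded, and let (D) hold. Then $\mc M(\tau)$ is empty for $\tau<\tau_-$ and nonempty for $\tau>\tau_-$.
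\end{theorem}

\begin{proof}
See Appendix~\ref{app:nonempty}.
\end{proof}

In particular, $\tau_-\le\tau_+$. If the normals in $\mc C$ are bounded away from zero, then every level is feasible. For a stable family, comparison with \cite[Theorem~4]{WA} gives $\tau_-=\max_i(\support{\mc R}{H_i}-g_i)$, where $\mc R$ is the minimal nonempty closed invariant set.

Let $\mc I$ be the set of levels $\tau\in\R$ at which $\mc M(\tau)$ is nonempty and finitely determined.

\begin{theorem}
\label{thm:window}
Let $\mathscr A$ be finite, let $\mc W$ be bounded, and let (D) hold. If (C) fails, then $\mc I=\emptyset$. If (C) holds, then:
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item $(\tau_-,\tau_+)\subseteq\mc I\subseteq[\tau_-,\tau_+]$;
\item $k^\star$ is bounded on every compact interval contained in $\mc I$;
\item if $\tau_-<\tau_+$, a finite threshold belongs to $\mc I$ if and only if $k^\star(\tau)$ stays bounded as $\tau$ tends to it within $(\tau_-,\tau_+)$.
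\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:window}.
\end{proof}

Thus finite determination at one level passes to every lower level above $\tau_-$. The proof verifies (A1)--(A3) throughout $(\tau_-,\tau_+)$. Away from the thresholds, the conditions of Theorem~\ref{thm:main} are therefore also necessary in this setting. The criterion can be phrased in terms of a single iterate, like the boundedness hypothesis of \cite{WA}.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:window}, let $\tau\notin\{\tau_-,\tau_+\}$. Then $\mc M(\tau)$ is nonempty and finitely determined if and only if $\tau>\tau_-$, condition (C) holds, and
\begin{equation}
\label{eq:test}
\mc X_k(\tau)+\gamma\B\subseteq\mc Q
\end{equation}
for some $k\in\N$ and $\gamma>0$.
\end{corollary}

\begin{proof}
Inclusion \eqref{eq:test} implies $\tau\le\tau_+$, hence $\tau<\tau_+$, and Theorem~\ref{thm:window} gives sufficiency. Conversely, if $\tau\in\mc I$, then (C) holds and $\tau_-<\tau<\tau_+$. Since $\mc M(\tau)$ increases with $\tau$, \eqref{eq:upper} gives \eqref{eq:test} with $k=k^\star(\tau)$.
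\end{proof}

For a stable family, $\Lambda$ is empty, so $\mc Q=\R^n$ and $\tau_+=\infty$. Inclusion \eqref{eq:test} is the additional requirement that instability creates.

\section{Illustrative Examples}
\label{sec:examples}
Both examples use the maximum norm and are solved exactly.

\subsection{Switching between Contraction and Expansion}
Let $\mathscr A=\{1/2,\,2\}$, $\mc W=[1,2]$, and $\mc X(\tau)=\{x:-x\le\tau\}$. All cones $\mc K_k$ equal $[0,\infty)$, and (D) holds with $\mc T=[0,\infty)$.

If $\pi_0=1,\pi_1,\ldots$ are the partial products of a switching sequence, its constraint in $\mc C_k$ is $(-\pi_k,\ \pi_0+\dots+\pi_{k-1})$. Repeated contraction is extremal in \eqref{eq:lower} and gives $\tau_-=-2$. Repeated expansion gives the tightest limit constraint, so $\mc Q=[-1,\infty)$.

For $-2\le\tau\le1$, the set $\mc X(\tau)$ is invariant. For $\tau>1$,
\[
\mc X_k(\tau)=[-1-2^{-k}(\tau-1),\ \infty)
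\]
decreases strictly to $\mc Q$. Hence $\tau_+=1$ and $\mc I=[-2,1]$.

\subsection{A Saddle with Unbounded Determination Index}
Let $\mathscr A=\{\operatorname{diag}(2,1/2)\}$, $\mc W=\{0\}$, and
\[
\mc X(\tau)=\{x\in\R^2:x_1+x_2\le\tau,\ |x_2|\le1+\tau\}.
\]
All cones $\mc K_k$ equal $\{z:z_1\le0,\ z_2=0\}$, and (D) holds with $\mc T=\{x:x_1\le-1,\ |x_2|\le1\}$. The bounds on $x_2$ give $\tau_-=-1$, and the first constraint gives $\mc Q=\{x:x_1\le0\}$.

For $\tau\ge-1$, the iterate $\mc X_k(\tau)$ is described by $|x_2|\le1+\tau$ and
\[
x_1\le2^{-j}\tau-4^{-j}x_2,\qquad j=0,\ldots,k.
\]
Bound $j$ is smaller than bound $j-1$ exactly when $3x_2<2^j\tau$. For $-1\le\tau<0$, the index $k^\star(\tau)$ is therefore the largest $j\ge1$ with $2^j|\tau|<3(1+\tau)$, or zero if there is none. For $\tau\ge0$, every step removes points with $x_2=-1$.

Hence $\tau_+=0$ and $\mc I=[-1,0)$. The index grows like $\log_2(1/|\tau|)$ as $\tau\uparrow0$, although the constraints are being relaxed and the recession cones never change.

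\section{Conclusion}
\label{sec:conclusion}
For closed convex constraints, conditions (A1)--(A3) guarantee finite determination without stability, with an exact worst-case bound. For polyhedral problems with finite or polytopic matrix families and bounded disturbances that satisfy (D), a cone condition and two thresholds describe when the maximal set is nonempty and finitely determined.

At the thresholds themselves, the description is only indirect, through the behavior of the index nearby. The marginal case in which (D) fails is not covered, and no general algorithm is given for testing (C) or computing the thresholds. These questions are left for future work.

\section*{Appendix}
\renewcommand\thesubsection{\Alph{subsection}}
\setcounter{subsection}{0}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Write $N=N(a,c,\kappa)$. By (A1), $\mc M\supseteq\mc S$ is nonempty.

\emph{Upper bound.} Suppose that $\mc X_{k-1}\ne\mc M$ for some $k\ge1$. Apply Proposition~\ref{prop:chain} and put $p_j:=v_j(\mc T)/\eta$. By \eqref{eq:add}, \eqref{eq:chain}, and the last two inclusions in (A3),
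\[
|p_j|\le\kappa\nu_j+\zeta/\eta .
\]
Since $A_j\mc T+w_j+\eta\B\subseteq\mc T$, identity \eqref{eq:add} also gives $p_{j+1}\le p_j-\nu_j$.

The finitely many numbers $p_j$ and $\nu_j$ stay bounded as $\zeta\to0$. Passing to a convergent subsequence, we obtain numbers with $\nu_0=1$ and
\[
1/a\le\nu_j\le c,\qquad |p_j|\le\kappa\nu_j,\qquad p_{j+1}\le p_j-\nu_j .
\]
Hence $p_0\le\kappa$ and $p_{j+1}\le\varphi(p_j)$. The function $\varphi$ is the minimum of $u-|u|/\kappa$ and $u-1/a$, so it is nondecreasing for $\kappa\ge1$. Induction gives $p_j\le u_j$. Therefore $u_k\ge p_k\ge-\kappa c$, that is, $k\le N$. It follows that $\mc X_N=\mc M$.

\emph{Closed form.} Split the indices $0,\ldots,N$ into three groups.
\begin{itemize}
\item If $u_j>\kappa/a$, then $u_j=\kappa(1-1/\kappa)^j\le\kappa e^{-j/\kappa}$. There are at most $1+\kappa\ln a$ such indices.
\item On $(-\kappa/a,\kappa/a]$, each step subtracts $1/a$. This accounts for at most $1+2\kappa$ indices.
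\item On $[-\kappa c,-\kappa/a]$, each step multiplies by $1+1/\kappa$. Since $\ln(1+1/\kappa)\ge1/(\kappa+1)$, this accounts for at most $1+(\kappa+1)\ln(ac)$ indices.
\end{itemize}
Adding the three counts proves the second inequality in \eqref{eq:main}.

\emph{Attainment.} On $\R^{N+1}$, with coordinates $x_0,\ldots,x_N$, use the norm
\[
\|x\|:=\max_j|x_j|/\mu_j,\qquad \mu_j:=\max\{|u_j|/\kappa,\ 1/a\}.
\]
Then $\mu_0=1$, $1/a\le\mu_j\le c$, and $u_{j+1}=u_j-\mu_j$. Let $\mc X=\{x:x_0\le0\}$, and consider
\[
x_j^+=x_{j+1}\quad(j<N),\qquad x_N^+=2x_N-c-\kappa .
\]
For $k\le N$, we have $\mc X_k=\{x:x_0,\ldots,x_k\le0\}$. The set $\mc X_N=\{x:x\le0\}$ is invariant. Thus $\mc M=\mc X_N$ and $k^\star=N$.

It remains to check the conditions, with $\varepsilon=\gamma=\eta=1$. The set $\mc S=\{x:x\le-\one\}$ is invariant and satisfies $\mc S+\B\subseteq\mc X$. Since $\|\one\|\le a$, condition (A1) holds.

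The set $\{x:x\le c\one\}$ is invariant, contains $\mc M+\B$, and lies in $\mc X+c\B$. This gives (A2).

Finally, let $u=(u_0,\ldots,u_N)$ and $\mc T=\{x:x\le u\}$. This is the translate of $\mc M$ by $u$, and $\|u\|\le\kappa$. Moreover, $u_{j+1}+\mu_j=u_j$ for $j<N$, and $2u_N-c-\kappa+\mu_N\le u_N$. Hence $\mc F(\mc T)+\B\subseteq\mc T$, which gives (A3).
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:nonempty}}
\label{app:nonempty}
If $x\in\mc M(\tau)$, then $-b\le\tau+\theta\|x\|$ for every $(y,b)\in\mc C$ with $\|y\|_*\le\theta$. Hence $\tau\ge\tau_-$.

Conversely, let $\tau>\tau_-$. By (D), $\mc T\subseteq\mc M(\bar\tau)$, so we may assume that $\tau<\bar\tau$. Fix $\sigma\in(\tau_-,\tau)$, $x_0\in\mc T$, $A\in\mathscr A$, and $w\in\mc W$, and put $x_{j+1}:=Ax_j+w$. We show that a long average of this trajectory lies in $\mc M(\tau)$.

By \eqref{eq:lower}, there is $\theta>0$ such that $y^\top x_0-b\le\sigma$ for all $(y,b)\in\mc C$ with $\|y\|_*\le\theta$. Take any $(y_0,b_0)\in\mc C$, and let $(y_j,b_j)\in\mc C$ result from $j$ applications of the update in \eqref{eq:prop} with the matrix $A$. Condition (D) gives
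\[
\support{\mc T}{A^\top y}+\support{\mc W}{y}+\eta\|y\|_*\le\support{\mc T}{y}
\]
for all $y$. Since $\support{\mc T}{y_0}-b_0\le\bar\tau$, it follows that
\begin{align*}
d_j:=y_0^\top x_j-b_0&\le y_j^\top x_0-b_j\\
&\le\support{\mc T}{y_j}-b_j\le\bar\tau-\eta\sum_{i<j}\|y_i\|_* .
\end{align*}

Call $j$ \emph{large} if $d_j>\sigma$. By the first inequality and the choice of $\theta$, every large index has $\|y_j\|_*>\theta$. If a large index is preceded by $r$ other large indices, the last inequality gives $\sigma<\bar\tau-r\eta\theta$. There are therefore at most
\[
\bar r:=1+(\bar\tau-\sigma)/(\eta\theta)
\]
large indices. This number does not depend on $(y_0,b_0)$.

All $d_j$ are at most $\bar\tau$. Thus $\bar x:=J^{-1}\sum_{j<J}x_j$ satisfies
\[
y_0^\top\bar x-b_0\le\sigma+\bar r(\bar\tau-\sigma)/J
\]
for every $(y_0,b_0)\in\mc C$. For large $J$, the right-hand side is at most $\tau$, and \eqref{eq:M} gives $\bar x\in\mc M(\tau)$.
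\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:window}}
\label{app:window}
Let $\ell_k>0$ be the largest value of $\|y\|_*$ over $\mc C_0\cup\dots\cup\mc C_k$. Then
\begin{equation}
\label{eq:thick}
\mc X_k(\sigma)+\frac{\tau-\sigma}{\ell_k}\B\subseteq\mc X_k(\tau)
\quad\text{for }\sigma<\tau.
\tag{C.1}
\end{equation}

\emph{Necessity.} Let $\tau\in\mc I$ and $k=k^\star(\tau)$. The nonempty polyhedra $\mc X_k(\tau)$ and $\mc X_{k+1}(\tau)$ coincide. So do their recession cones, which proves (C). Theorem~\ref{thm:nonempty} gives $\tau\ge\tau_-$. For $\sigma<\tau$, inclusions \eqref{eq:thick} and \eqref{eq:MQ} give
\[
\mc M(\sigma)+\frac{\tau-\sigma}{\ell_k}\B\subseteq\mc M(\tau)\subseteq\mc Q .
\]
Hence $\sigma\le\tau_+$ for all $\sigma<\tau$, so $\tau\le\tau_+$.

\emph{Sufficiency.} Assume (C), say $\mc K:=\mc K_{\bar k}=\mc K_{\bar k+1}$. From the recursion
\[
\mc K_{k+1}=\{z\in\mc K_0:Az\in\mc K_k\ \text{for all }A\in\mathscr A\},
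\]
we get $A\mc K\subseteq\mc K$ for all $A\in\mathscr A$, and $\mc K_k=\mc K$ for all $k\ge\bar k$. Every normal in $\mc C$ thus lies in the polar cone $\mc K^\circ$, and $\mc M(\tau)+\mc K=\mc M(\tau)$. Since $\mc M(\tau)\subseteq\mc X_{\bar k}(\tau)$, fact (P1) shows that every nonempty $\mc M(\tau)$ is at finite distance from $\mc K$.

Fix $\tau\in(\tau_-,\tau_+)$ and write $\mc M=\mc M(\tau)$. We verify the conditions of Theorem~\ref{thm:main}.

For (A1), take $\sigma\in(\tau_-,\tau)$ and $\mc S=\mc M(\sigma)$. This set is nonempty by Theorem~\ref{thm:nonempty}, has a positive margin in $\mc X(\tau)$ by \eqref{eq:thick}, and is at finite distance from $\mc M$.

For (A3), let $\mc T$ be as in (D) and put $\mc T':=\mc T+\mc K$. Then $\mc F(\mc T')+\eta\B\subseteq\mc T'\subseteq\mc M(\bar\tau)$. Since $\mc T'$ contains a translate of $\mc K$, it is at finite distance from $\mc K$, and hence from $\mc M$.

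For (A2), choose $\gamma>0$ with $\mc M+2\gamma\B\subseteq\mc Q$. We claim that
\[
\sup_{(y,b)\in\mc C}\bigl(\support{\mc M}{y}+\gamma\|y\|_*-b\bigr)<\infty .
\]
Suppose instead that the expression tends to infinity along a sequence $(y_l,b_l)$. Since $\support{\mc M}{y_l}-b_l\le\tau$, we have $\|y_l\|_*\to\infty$. Put $(\hat y_l,\hat b_l):=(y_l,b_l)/\|y_l\|_*$. For large $l$,
\[
\support{\mc M}{\hat y_l}-\tau/\|y_l\|_*\le\hat b_l\le\support{\mc M}{\hat y_l}+\gamma .
\]
The support function of $\mc M$ is bounded on the unit vectors of $\mc K^\circ$, because $\mc M$ is at finite distance from $\mc K$. A subsequence of $(\hat y_l,\hat b_l)$ therefore converges to some $(y,b)\in\Lambda$ with $y\in\mc K^\circ$ and $\|y\|_*=1$. The cone $\mc K^\circ$ is polyhedral, so (P3) gives $b\le\support{\mc M}{y}+\gamma$. On the other hand, $\mc M+2\gamma\B\subseteq\mc Q$ gives $b\ge\support{\mc M}{y}+2\gamma$. This contradiction proves the claim.

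By the claim, $\mc M+\gamma\B\subseteq\mc M(\tau')$ for some $\tau'>\tau$. Trajectories from this set stay in $\mc X(\tau')$, which is at finite distance from $\mc X(\tau)$ by (P2). This gives (A2). Theorem~\ref{thm:main} now shows that $\tau\in\mc I$, which completes the proof of (i).

\emph{Proof of (ii).} Let $\tau_1<\tau_2$ lie in $\mc I$, and let $k$ bound both of their indices. Choose $L\ge1/\ell_k$ that is valid in (P2) for the matrices describing $\mc X_0$ and $\mc X_k$. Let $\tau\in(\tau_1,\tau_2)$. Then
\[
\mc M(\tau)\subseteq\mc X_k(\tau)\subseteq\mc M(\tau_1)+L(\tau-\tau_1)\B .
\]
So (A1) holds with $\mc S=\mc M(\tau_1)$, $\varepsilon=(\tau-\tau_1)/\ell_k$, and $a=L\ell_k$.

With $\gamma=(\tau_2-\tau)/\ell_k$, inclusion \eqref{eq:thick} and (P2) give
\[
\mc M(\tau)+\gamma\B\subseteq\mc M(\tau_2)\subseteq\mc X(\tau)+L\ell_k\gamma\B .
\]
Since $\mc M(\tau_2)$ is invariant, (A2) holds with $c=L\ell_k$. Since $\mc M(\tau_1)\subseteq\mc M(\tau)\subseteq\mc M(\tau_2)$, condition (A3) holds for $\mc T'$ with a constant $\kappa$ independent of $\tau$. The bound \eqref{eq:main} is thus uniform on $(\tau_1,\tau_2)$.

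\emph{Proof of (iii).} If a finite threshold $\tau_e$ lies in $\mc I$, then (i) and (ii) show that $k^\star$ is bounded near it. Conversely, let $k^\star\le k$ on an open interval $J\subseteq(\tau_-,\tau_+)$ with endpoint $\tau_e$. The polyhedra
\[
\mc E_j:=\{(x,\tau):x\in\mc X_j(\tau)\},\qquad j=k,\,k+1,
\]
have the same nonempty intersection with $\R^n\times J$. They are closed and convex, so taking closures shows that they also agree on $\R^n\times\operatorname{cl}(J)$. Hence $\mc X_k(\tau_e)=\mc X_{k+1}(\tau_e)$. This set is nonempty, because the projection of $\mc E_k$ onto the $\tau$-axis is closed by (P1). Therefore $\tau_e\in\mc I$.
\hfill$\square$

\end{document}
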